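\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cake}{\mathfrak{C}}
\newcommand{\Des}{\operatorname{Des}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Division of Multi-layered Cakes with the Fewest Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complete divisions of an $m$-layered cake among $n\geq m$ agents in which nobody holds two layers at once. We ask how many times two agents must trade places if all shares are to be exactly equal under each of $r$ additive valuations. We show that $r(n-1)$ such swaps always suffice and are sometimes necessary, whatever the number of layers. The case of one layer is Alon's necklace-splitting theorem, and the case $m=n=r=2$ is Sanpui's ``pair of knives'' theorem. We deduce that the worst-case number of cuts, summed over all layers, lies between $r(n+m-2)$ and $r(n+3m-3)$, and equals the former when $m$ divides $n$. Finally, we let $m=n$ and allow swaps only along the edges of a connected graph on the layers. We determine the worst-case number of swaps within a factor of four for every such graph, and exactly for Cartesian products of paths and complete graphs.
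\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $n$ nurses cover $m$ wards during a shift. Each ward needs one nurse at all times, and a nurse without a ward is on a break. The workload varies with the ward and the hour, and there are several ways to measure it. We would like a roster in which all nurses have the same load under every one of these measures. Such a roster must move people around, and whenever two nurses trade places, they have to hand over their patients. We therefore want as few handovers as possible.

This is a problem about the multi-layered cakes of Hosseini, Igarashi and Searns \cite{HIS}. Each ward is a layer, and a division is \emph{feasible} if no agent holds two layers at the same time. A division is \emph{exact} if every valuation gives the same value to all shares. Sanpui \cite{Sanpui} showed that two agents can divide two layers exactly and feasibly with a ``pair of knives''. In his division the agents exchange layers at a time $x$ and exchange them back at a time $y$. He asked whether exact feasible divisions exist for more agents and more layers.

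With two layers, one of these knives can be described in two ways: it cuts through the whole cake, or it makes two agents swap. With more layers the descriptions differ. The first gives the \emph{long knife} of \cite{HIS,IM}, which may move every agent. The second moves two agents and leaves the others alone. This leads to our question.
\begin{quote}
\emph{How many swaps between two agents does an exact division of a multi-layered cake need?}
\end{quote}
On a single layer a swap is just a cut, and Alon \cite{Alon} proved that the answer for $r$ valuations is $r(n-1)$. With many layers there is more cake to balance, and whatever time an agent gains on one layer she must give up on another. We show that the answer is nevertheless the same.

\subsection{Our results}
Throughout, valuations are additive and given by densities, and divisions are feasible and complete.

In Section \ref{sec:swaps} we prove that the worst-case number of swaps is $r(n-1)$ for all $r$ and all $m\leq n$. In the setting of \cite{Sanpui}, where the valuations are those of the $n$ agents, this is $n(n-1)$. The main step is to show that the space of all schedules with at most $N$ swaps has no reduced homology below dimension $N$.

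In Section \ref{sec:cuts} we count cuts. All $m$ layers together need only $O(rm)$ more cuts than a single layer does, and we find the exact number when $m$ divides $n$.

In Section \ref{sec:graphs} we take $m=n$ and allow a swap only between layers that are adjacent in a connected graph $H$. The answer is then governed by
\[
\tau(H)=\max_{v}\sum_{u}\dist_H(u,v).
\]

\begin{table}[htbp]
\caption{Worst-case cost of an exact feasible complete division among $n$ agents for $r$ valuations.}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Layers & What is counted & Worst case & Result\\
\hline
$m\leq n$ & swaps & $r(n-1)$ & Theorem \ref{thm:main}\\
\hline
$m$ divides $n$ & cuts & $r(n+m-2)$ & Theorem \ref{thm:cuts}\\
\hline
$m\leq n$ & cuts & from $r(n+m-2)$ to $r(n+3m-3)$ & Theorem \ref{thm:cuts}\\
\hline
$m=n$ & swaps along a connected $H$ & from $r\tau(H)$ to $4r\tau(H)$ & Theorem \ref{thm:anygraph}\\
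\hline
$m=n$ & swaps of consecutive layers & $r\binom n2$ & Theorem \ref{thm:path}\\
\hline
$m=n$ & \begin{tabular}{c}swaps along a Cartesian product $H$\\ of paths and complete graphs\end{tabular} & $r\tau(H)$ & Theorem \ref{thm:product}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
Exact division of one layer goes back to Hobby and Rice \cite{HR}, Austin \cite{Austin}, Stromquist and Woodall \cite{SW} and Alon \cite{Alon}. Joji\'c, Panina and \v{Z}ivaljevi\'c \cite{JPZ} add constraints to Alon's theorem, and Kawase, Roy and Sanpui \cite{KRS} find the exact number of cuts for proportional division into shares of equal length. These results concern a single layer.

For several layers, Hosseini et al.\ \cite[Theorem 3]{HIS} obtain an envy-free feasible division for continuous densities. They apply Alon's theorem to $mn$ measures, one for each agent and layer, and cut every layer at all of the resulting points. Their argument makes the shares exactly equal, so the existence of exact feasible divisions should be credited to them. It uses up to $mn(mn-1)$ cuts in each layer. Igarashi and Meunier \cite{IM} show that $n-1$ long knives give a contiguous envy-free division when $n$ is a prime power. Their labelling shifts all agents at each knife. Used in Alon's proof, it leads to $r(n-1)$ long knives, and hence to as many as $mr(n-1)$ cuts. Our divisions have at most $2r(n-1)$ cuts in total. We know of no earlier work on the least number of swaps for exact division.

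We borrow several ideas. The plan of treating primes by a Borsuk--Ulam theorem and then multiplying is Alon's, and merging layers comes from \cite{HIS}. Our configuration space is the filtered nerve of the Cayley graph of $S_n$ with respect to all transpositions. Lemma \ref{lem:diagonal} says that this graph is \emph{diagonal} in the sense of the magnitude homology of Hepworth and Willerton \cite{HW}. Diagonality is equivalent to the Koszul property of an associated algebra \cite{IvM}, and our proof of the lemma follows Priddy's argument for algebras with a Poincar\'e--Birkhoff--Witt basis \cite{Priddy}. The use of polynomials in Theorem \ref{thm:path} comes from Karasev \cite{Karasev}, who gives each point of a single cake to the largest of several polynomials. We use their whole ranking.

\section{Preliminaries}\label{sec:prelim}
We use the model of \cite{HIS,Sanpui} and write $[n]=\{1,\dots,n\}$. An $m$-layered cake $\cake=(L_l)_{l\in[m]}$ consists of $m$ copies of $[0,1]$, whose points we call times. Shorter layers can be extended by parts of zero value, so our upper bounds cover them too. There are $n\geq m$ agents.

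A \emph{layered piece} is a tuple $P=(P_l)_{l\in[m]}$ in which $P_l\subseteq L_l$ is a finite union of intervals. We ignore finite sets of points throughout. There are $r\geq1$ \emph{valuations}
\[
V_k(P)=\sum_{l\in[m]}\int_{P_l}v_{kl}(t)\,dt\qquad(k\in[r]),
\]
where the densities $v_{kl}$ are non-negative and integrable. We do not normalize them.

A \emph{multi-allocation} $\mathcal P=(\mathcal P_1,\dots,\mathcal P_n)$ gives disjoint layered pieces $\mathcal P_i=(P_{il})_{l\in[m]}$ to the agents. It is \emph{complete} if the pieces cover the cake. It is \emph{feasible} if, for each $i$, the sets $P_{i1},\dots,P_{im}$ are disjoint as subsets of $[0,1]$.

\subsection{Fairness notion}
\textbf{Definition 1.} A multi-allocation $\mathcal P$ is \emph{exact} if $V_k(\mathcal P_i)=V_k(\cake)/n$ for all $k\in[r]$ and $i\in[n]$.

\smallskip
\noindent When $r=n$ and $V_i$ belongs to agent $i$, this is the notion of \cite{Sanpui}. It then implies envy-freeness and proportionality.

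\subsection{Swaps and cuts}
We add $n-m$ \emph{idle layers}, numbered $m+1,\dots,n$, on which all densities vanish. A \emph{state} is a permutation $\sigma\in S_n$, where $\sigma(l)$ is the agent who holds layer $l$.

\smallskip
\noindent\textbf{Definition 2.} A \emph{swap} of layers $l\neq l'$ replaces a state $\sigma$ by $\sigma\circ(l\ l')$.

\smallskip
For $h\in S_n$, let $|h|$ be the least number of transpositions with product $h$. It equals $n$ minus the number of cycles of $h$, counting fixed points. The \emph{length} of a sequence of states is
\[
\|(\sigma_0,\dots,\sigma_j)\|=\sum_{u=1}^{j}|\sigma_{u-1}^{-1}\sigma_u|.
\]
A \emph{schedule} is such a sequence together with times $0=t_0\leq t_1\leq\dots\leq t_{j+1}=1$. The state $\sigma_u$ is in force from $t_u$ to $t_{u+1}$. The \emph{number of swaps} of the schedule is the length of its sequence. Thus swaps made at the same time are counted separately. By inserting states of zero duration, we may always assume that each step is a single swap.

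A schedule produces a feasible complete multi-allocation, with
\begin{equation}\label{eq:value}
V_k(\mathcal P_i)=\sum_{u=0}^{j}\int_{t_u}^{t_{u+1}}v_{k,\sigma_u^{-1}(i)}(t)\,dt .
\end{equation}
Conversely, every feasible complete multi-allocation is produced by a schedule. We call a schedule exact if its multi-allocation is exact.

\smallskip
\noindent\textbf{Definition 3.} A \emph{cut} of a complete multi-allocation is a pair $(l,t)\in[m]\times(0,1)$ such that layer $l$ has different holders just before and just after time $t$.

\smallskip
A swap makes at most two cuts, and at most one on any given layer. The pair of knives of \cite{Sanpui} is a schedule with $m=n=2$ and two swaps.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\draw (0,0) rectangle (6,1.8);
\draw (0,.6)--(6,.6);
\draw (0,1.2)--(6,1.2);
\draw[very thick] (2,.6)--(2,1.8);
\draw[very thick] (4,1.2)--(4,1.8);
\draw[very thick] (4,0)--(4,.6);
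\node at (-.4,1.5){$L_1$};\node at (-.4,.9){$L_2$};\node at (-.4,.3){$L_3$};
\node at (2,2.05){$t_1$};\node at (4,2.05){$t_2$};
\node at (1,1.5){$1$};\node at (3,1.5){$2$};\node at (5,1.5){$3$};
\node at (1,.9){$2$};\node at (4,.9){$1$};
\node at (2,.3){$3$};\node at (5,.3){$2$};
\end{tikzpicture}
\caption{A schedule for three agents with two swaps and four cuts. Each interval shows its holder.}
\end{figure}

\subsection{The window instance}\label{subsec:window}
All our lower bounds come from one instance, which is the usual extremal necklace placed on a single layer. Fix a layer $v\in[m]$, and call $I_k=(\frac{k-1}{r},\frac kr)$ the $k$-th \emph{window}. In the \emph{window instance on $v$}, the valuation $V_k$ has density $r$ on the part $I_k$ of layer $v$, and density $0$ everywhere else. In an exact multi-allocation, every agent holds layer $v$ for a positive time in every window.

\section{Exact multi-layered cake cutting with few swaps}\label{sec:swaps}
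We first make the schedules with at most $N$ swaps into a topological space.

\medskip
\noindent\textbf{The space of schedules.} Consider the simplicial set whose $j$-simplices are all sequences $(\sigma_0,\dots,\sigma_j)$ of states. Its face maps delete an entry, and its degeneracy maps repeat one. Its geometric realization $X$ is the standard contractible space $ES_n$. A point of $X$ is a schedule, whose durations $t_{u+1}-t_u$ are the barycentric coordinates. The identifications delete states of zero duration and join equal consecutive states. They do not change the values \eqref{eq:value}, which are therefore continuous functions on $X$.

Repeating an entry preserves the length of a sequence. Deleting one cannot increase it, by the triangle inequality. So the sequences of length at most $N$ form a subcomplex $X_N$ of $X$. Its $j$-cells are the sequences $(\sigma_0,\dots,\sigma_j)$ of length at most $N$ with no two consecutive entries equal. In particular $X_N$ is a finite CW complex. The group $S_n$ acts on $X_N$ by renaming agents, that is, by multiplying all entries on the left. This action permutes the open cells freely, so it is free.

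\medskip
To compute the homology of $X_N$, we need a normal form for permutations. A \emph{word} is a sequence of transpositions $w=(a_1\,b_1)\cdots(a_d\,b_d)$, always written with $a_i<b_i$. Put $\tp(w)=(b_1,\dots,b_d)$, and call $w$ \emph{normal} if $b_1<\dots<b_d$. Part (i) of the next lemma is classical; see \cite{Jucys}.

\begin{lemma}\label{lem:normal}
Let $h\in S_n$.
\begin{enumerate}
\item[(i)] Exactly one normal word $w_h$ has product $h$. It has $|h|$ letters, and $\tp(w_h)$ lists the elements of $[n]$ that are not the smallest in their cycle of $h$.
\item[(ii)] If $w\neq w_h$ is a word with $|h|$ letters and product $h$, then $\tp(w_h)$ is lexicographically smaller than $\tp(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on $n$. Only the last letter of a normal word can contain $n$. If $h(n)=n$, then no letter contains $n$, and the claim follows from that for $S_{n-1}$. Otherwise the last letter must be $(a\ n)$ with $a=h^{-1}(n)$. The other letters must then form the normal word of $h'=h\circ(a\ n)\in S_{n-1}$. The cycles of $h$ arise from those of $h'$ by inserting $n$ after $a$. This gives the description of $\tp(w_h)$, and hence the number of letters.

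(ii) Let $d=|h|$ and $w=(a_1\,b_1)\cdots(a_d\,b_d)$. Consider the multigraph on $[n]$ with the $d$ edges $\{a_i,b_i\}$. It has at least $n-d$ components. Each component is a union of cycles of $h$, and $h$ has exactly $n-d$ cycles. So the components are the cycles, and the multigraph is a forest.

Root each tree at its smallest element, and let $c_i$ be the end of the $i$-th edge that is farther from the root. Every non-root vertex occurs once among the $c_i$. By (i), $\tp(w_h)$ is the increasing rearrangement of $(c_1,\dots,c_d)$. Also $c_i\leq b_i$ for every $i$. Hence
\[
\tp(w_h)\leq_{\rm lex}(c_1,\dots,c_d)\leq_{\rm lex}\tp(w).
\]
If the two ends were equal, then $w$ would be normal, and (i) would give $w=w_h$.
\end{proof}

In the next two lemmas, homology has coefficients in any commutative ring.

\begin{lemma}\label{lem:diagonal}
For $s\geq1$ and $j\neq s$, we have $H_j(X_s,X_{s-1})=0$.
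\end{lemma}
\begin{proof}
The relative cellular chain complex has a basis consisting of the cells $(\sigma_0,\dots,\sigma_j)$ of length exactly $s$. Write $h_u=\sigma_{u-1}^{-1}\sigma_u$, which is not the identity. The boundary is the sum over $u$ of $(-1)^u$ times the sequence with $\sigma_u$ deleted, where sequences of smaller length count as zero. Deleting $\sigma_0$ or $\sigma_j$ lowers the length. For $0<u<j$, deleting $\sigma_u$ replaces $h_u,h_{u+1}$ by their product, and this term survives exactly when
\begin{equation}\label{eq:additive}
|h_uh_{u+1}|=|h_u|+|h_{u+1}|.
\end{equation}
So the complex is a direct sum over $\sigma_0$, and we fix $\sigma_0$.

Encode a cell by a pair $(w,D)$. Here $w=w_{h_1}\cdots w_{h_j}$ is a word of $s$ letters, formed from $j$ normal blocks. The set $D\subseteq[s-1]$ consists of the $j-1$ positions after which a new block begins. For $\tp(w)=(b_1,\dots,b_s)$, let
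\[
\Des(w)=\{i\in[s-1]: b_i\geq b_{i+1}\}.
\]
By Lemma \ref{lem:normal}(i), the cells correspond bijectively to the pairs $(w,D)$ in which $w$ is any word of $s$ letters and $\Des(w)\subseteq D\subseteq[s-1]$. The cell $(w,D)$ has dimension $|D|+1$.

The boundary of $(w,D)$ has one term for each $i\in D$. This term joins the two blocks that meet at position $i$.

\smallskip
\noindent\textbf{Case 1:} $i\notin\Des(w)$. The two blocks together form a normal word. So \eqref{eq:additive} holds, and the term is $\pm(w,D\setminus\{i\})$.

\smallskip
\noindent\textbf{Case 2:} $i\in\Des(w)$. If \eqref{eq:additive} fails, the term is zero. If it holds, the two blocks together form a shortest word for their product, and this word is not normal. It is replaced by the normal word, which has the same number of letters, while the other blocks stay as they are. By Lemma \ref{lem:normal}(ii), the term is $\pm(w',D\setminus\{i\})$ with $\tp(w')<_{\rm lex}\tp(w)$.

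\smallskip
Thus, for each $\beta\in[n]^s$, the cells with $\tp(w)\leq_{\rm lex}\beta$ span a subcomplex. These subcomplexes form a finite filtration, and only the terms of Case 1 remain in its successive quotients. Each quotient is therefore a direct sum of complexes $K_w$, one for each word $w$ with $\tp(w)=\beta$. The complex $K_w$ has basis $\{D:\Des(w)\subseteq D\subseteq[s-1]\}$ and boundary
\[
\partial D=\sum_{i\in D\setminus\Des(w)}(-1)^{|D\cap[i]|}\,(D\setminus\{i\}).
\]
Suppose that some $i_0\in[s-1]$ is not in $\Des(w)$. The sets that omit $i_0$ span a subcomplex of $K_w$. Deleting $i_0$ maps the other sets bijectively onto them, with coefficients $\pm1$. So $K_w$ is the mapping cone of an isomorphism, and its homology vanishes. If instead $\Des(w)=[s-1]$, then $K_w$ has a single generator, of dimension $s$.

Hence all the quotients have homology only in dimension $s$. By the long exact sequences of the filtration, so does the whole complex.
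\end{proof}

\begin{lemma}\label{lem:acyclic}
For $j<N$, we have $\widetilde H_j(X_N)=0$.
\end{lemma}
\begin{proof}
Let $s>N$. Then $j+1<s$, so $H_{j+1}(X_s,X_{s-1})=0$ by Lemma \ref{lem:diagonal}. Hence $\widetilde H_j(X_{s-1})\to\widetilde H_j(X_s)$ is injective. It follows that $\widetilde H_j(X_N)$ injects into the direct limit $\widetilde H_j(X)$, which is zero because $X$ is contractible.
\end{proof}

We use the following homological form of the Borsuk--Ulam theorem for $\mathbb Z_p$.

\begin{lemma}[Dold \cite{Dold}, Volovikov \cite{Volovikov}]\label{lem:dold}
Let $p$ be a prime and $N\geq 1$. Let $\mathbb Z_p$ act freely on a finite CW complex $Y$ and on the sphere $S^{N-1}$. If $\widetilde H_j(Y;\mathbb F_p)=0$ for all $j<N$, then there is no continuous equivariant map $Y\to S^{N-1}$.
\end{lemma}

Let $W_n=\{y\in\mathbb R^n:\sum_i y_i=0\}$, with $S_n$ permuting the coordinates. To a complete multi-allocation we attach the vector
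\begin{equation}\label{eq:test}
\Phi(\mathcal P)=\Bigl(V_k(\mathcal P_i)-\tfrac1nV_k(\cake)\Bigr)_{k\in[r],\,i\in[n]}\in W_n^{\oplus r}.
\end{equation}
It vanishes exactly when $\mathcal P$ is exact.

\begin{theorem}\label{thm:prime}
If $n$ is prime and $m\leq n$, then there is an exact schedule with at most $r(n-1)$ swaps.
\end{theorem}
\begin{proof}
Let $N=r(n-1)=\dim W_n^{\oplus r}$, and let $\mathbb Z_n$ rename the agents cyclically. Formula \eqref{eq:test} defines a continuous equivariant map $\Phi:X_N\to W_n^{\oplus r}$. Since $n$ is prime, every non-identity element of $\mathbb Z_n$ is an $n$-cycle, and it fixes only the origin of $W_n^{\oplus r}$. So $\mathbb Z_n$ acts freely on the unit sphere $S^{N-1}$ of this space. If $\Phi$ had no zero, then $\Phi/\|\Phi\|$ would contradict Lemmas \ref{lem:acyclic} and \ref{lem:dold}.
\end{proof}

For a composite number $n=ab$, we first divide among $a$ groups of $b$ agents, and then within each group. Index the $n$ layers, including the idle ones, by pairs $(l,j)\in[a]\times[b]$. The layers with second index $j$ form \emph{stack} $j$. Index the agents by pairs $(g,i)\in[a]\times[b]$, where $g$ is the agent's \emph{group}. For a schedule $\rho$, we write $\rho[t]$ for the state in force at time $t$.

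Suppose that, for each $j$, a schedule $\rho^j$ assigns the $a$ layers of stack $j$ to the $a$ groups. Then every group holds one layer of every stack at all times. The \emph{merged cake} $\cake^g$ of group $g$ has $b$ layers. At time $t$, its $j$-th layer carries the densities of the layer that $g$ holds in stack $j$.

\begin{lemma}\label{lem:compose}
Suppose that $V_k(\cake^g)=V_k(\cake)/a$ for all $k$ and $g$. For each $g$, let $\pi^g$ be an exact schedule of $\cake^g$ for $b$ agents. Then
\[
\sigma[t](l,j)=\bigl(g,\ \pi^g[t](j)\bigr),\qquad\text{where } g=\rho^j[t](l),
\]
defines an exact schedule of $\cake$. It can be carried out with one swap for each swap of $\rho^1,\dots,\rho^b,\pi^1,\dots,\pi^a$.
\end{lemma}
\begin{proof}
Agent $(g,i)$ holds exactly one layer at each time, since $\pi^g$ determines her stack $j$ and $\rho^j$ determines her layer in that stack. Her share is the $i$-th share of $\cake^g$, and its value is $V_k(\cake^g)/b=V_k(\cake)/n$.

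Perform the swaps of all the given schedules one at a time, in order of time, keeping the order within each schedule. A swap of $l$ and $l'$ in $\rho^j$ exchanges the holders of $(l,j)$ and $(l',j)$. A swap of $j$ and $j'$ in $\pi^g$ exchanges the holders of the two layers that group $g$ currently has in stacks $j$ and $j'$. In both cases nobody else moves.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all $n\geq m\geq1$ and any $r$ valuations on an $m$-layered cake, there is an exact feasible complete multi-allocation produced by a schedule with at most $r(n-1)$ swaps. For all such $m$, $n$ and $r$, some instance requires $r(n-1)$ swaps.
\end{theorem}
\begin{proof}
In the window instance on layer $1$, every agent holds that layer during every window. So its holder changes at least $n-1$ times inside each window, and $r(n-1)$ swaps are needed.

For the upper bound we treat the idle layers as ordinary layers, so that $m=n$, and use induction on $n$. The case $n=1$ is trivial, and Theorem \ref{thm:prime} covers primes. Let $n=ab$ with $1<a,b<n$.

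Dividing each stack separately would cost too many swaps, so we place the $b$ stacks end to end. This gives an $a$-layered cake over the time interval $[0,b]$, whose $l$-th layer on $[j-1,j]$ is a copy of layer $(l,j)$. By induction, after rescaling time, this cake has an exact schedule for the $a$ groups with at most $r(a-1)$ swaps. Let $\rho^j$ be its restriction to $(j-1,j)$, shifted back to $(0,1)$. The schedules $\rho^1,\dots,\rho^b$ have at most $r(a-1)$ swaps in total, and they give $V_k(\cake^g)=V_k(\cake)/a$ for all $k$ and $g$.

Again by induction, each $\cake^g$ has an exact schedule with at most $r(b-1)$ swaps. Lemma \ref{lem:compose} gives an exact schedule of $\cake$ with at most
\[
r(a-1)+a\cdot r(b-1)=r(n-1)
\]
swaps.
\end{proof}

The upper bound does not use the signs of the densities. It therefore also holds when some parts of the cake are goods and others are chores.

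\section{Exact multi-layered cake cutting with few cuts}\label{sec:cuts}
Let $c(m,n,r)$ be the least number $c$ such that every instance with $m$ layers, $n$ agents and $r$ valuations has an exact feasible complete multi-allocation with at most $c$ cuts. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:cuts}
c(m,n,r)\leq 2r(n-1)\qquad\text{and}\qquad c(1,n,r)\leq r(n-1).
\end{equation}
We show that the first bound is tight for $m=n$, and we improve it when $n$ is much larger than $m$. We need the following result.

\begin{lemma}[Stromquist and Woodall \cite{SW}]\label{lem:sw}
For any $r$ non-atomic probability measures on an interval and any $\alpha\in[0,1]$, some union of at most $r$ subintervals has measure $\alpha$ under each of them.
\end{lemma}

\begin{theorem}\label{thm:cuts}
For all $n\geq m\geq1$ and $r\geq 1$,
\[
r(n+m-2)\leq c(m,n,r)\leq r(n+3m-3).
\]
If $m$ divides $n$, then $c(m,n,r)=r(n+m-2)$.
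\end{theorem}
\begin{proof}
Take the window instance on layer $1$. That layer has at least $n-1$ cuts inside each window $I_k$. Suppose that another layer $l\leq m$ has no cut inside $I_k$. By completeness, one agent holds it throughout $I_k$. By feasibility, her share has value $0$ under $V_k$, which contradicts exactness. So each window contains at least $(n-1)+(m-1)$ cuts. This proves the lower bound.

For the upper bounds, write $n=qm+e$ with $q\geq1$ and $0\leq e<m$.

\smallskip
\noindent\textbf{Case 1:} $e=0$. By \eqref{eq:cuts}, we can divide the cake exactly and feasibly among $m$ groups with at most $2r(m-1)$ cuts. Each group holds exactly one layer at each time, so its share merges into a single-layered cake. By \eqref{eq:cuts}, this cake can be divided exactly among $q$ agents with at most $r(q-1)$ cuts. Each of these adds at most one cut to the original cake. Indeed, if the group changes layers at that very time, then both layers involved are cut there already. The result is exact, feasible and complete, and its number of cuts is at most
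\[
2r(m-1)+mr(q-1)=r(n+m-2).
\]

\noindent\textbf{Case 2:} $e>0$ and $q=1$. Then \eqref{eq:cuts} gives $c(m,n,r)\leq2r(n-1)=r(n+m+e-2)\leq r(n+3m-3)$.

\smallskip
\noindent\textbf{Case 3:} $e>0$ and $q\geq2$. Let $n_1=m+e$ and $n_2=(q-1)m$. Discard any valuation that is identically zero and normalize the others. Place the $m$ layers end to end and apply Lemma \ref{lem:sw} with $\alpha=n_1/n$. We obtain a layered piece $K$, with at most $2r$ endpoints in the interiors of the layers, such that $V_k(K)=n_1/n$ for every $k$.

Set all densities to zero outside $K$, and divide the resulting cake exactly among $n_1$ agents by \eqref{eq:cuts}. Separately, set all densities to zero on $K$, and divide the resulting cake exactly among the other $n_2$ agents by Case 1. Intersect the first family of shares with $K$ and the second with its complement. This gives a feasible complete multi-allocation in which every share has value $1/n$. Each of its cuts is an endpoint of $K$ or a cut of one of the two divisions. Their number is at most
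\[
2r+2r(n_1-1)+r(n_2+m-2)=r(n+2m+e-2)\leq r(n+3m-3).\qedhere
\]
\end{proof}

\section{Swaps between neighbouring layers}\label{sec:graphs}
So far any two agents could trade places, however far apart their facilities were. In this section $m=n$, and the layers are the vertices of a connected graph $H$. An \emph{$H$-schedule} is a schedule in which every step is a swap of two adjacent layers. Several steps may still take place at the same time. Let $s(H,r)$ be the least number $s$ such that every instance with $r$ valuations has an exact $H$-schedule with at most $s$ swaps. Recall that $\tau(H)=\max_v\sum_u\dist_H(u,v)$.

\begin{theorem}\label{thm:anygraph}
For every connected graph $H$, we have $r\tau(H)\leq s(H,r)\leq4r\tau(H)$.
\end{theorem}
\begin{proof}
Let $v$ attain the maximum in $\tau(H)$, and take an exact $H$-schedule for the window instance on $v$. Fix a window, and follow the schedule from the state in force just after the window opens. For each agent, record the least distance from $v$ that she has attained so far. Initially these numbers sum to $\tau(H)$. Before the window closes they are all zero, since every agent must hold $v$. A swap moves two agents in opposite directions along one edge. At most one of them gets closer to $v$, and only by one. So at least $\tau(H)$ swaps take place inside each of the $r$ windows.

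For the upper bound, assume $n\geq2$ and let $\Delta$ be the diameter of $H$. A transposition of two layers at distance $d$ is a product of $2d-1$ transpositions along edges. By Theorem \ref{thm:main},
\[
s(H,r)\leq r(n-1)(2\Delta-1)\leq 2rn\Delta.
\]
Choose $v$ and $v'$ at distance $\Delta$. Summing $\dist_H(u,v)+\dist_H(u,v')\geq\Delta$ over all $u$ gives $2\tau(H)\geq n\Delta$, and the bound follows.
\end{proof}

For the complete graph, $\tau(H)=n-1$, and Theorem \ref{thm:main} shows that the lower bound is attained. We next show the same for the path, where only consecutive layers may be swapped and $\tau(H)=\binom n2$. Let $F(\mathbb R^d,n)$ be the space of $n$-tuples of distinct points of $\mathbb R^d$, with $S_n$ permuting the points.

\begin{lemma}[Blagojevi\'c and Ziegler {\cite[Theorem 1.2]{BZ}}; see also \cite{Karasev}]\label{lem:bz}
If $n\geq2$ is a prime power and $r\geq1$, then there is no continuous $S_n$-equivariant map from $F(\mathbb R^{r+1},n)$ to the unit sphere of $W_n^{\oplus r}$.
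\end{lemma}

Each state orders the agents by the numbers of their layers.

\begin{theorem}\label{thm:path}
For any $r$ valuations on an $n$-layered cake, there is an exact schedule for $n$ agents in which every two agents change their relative order at most $r$ times. If $H$ is the path on $n$ vertices, then $s(H,r)=r\binom n2$.
\end{theorem}
\begin{proof}
We prove the first statement by induction on $n$. It is trivial for $n=1$.

\smallskip
\noindent\textbf{Case 1:} $n$ is prime. Identify $\mathbb R^{r+1}$ with the real polynomials of degree at most $r$, and let $f=(f_1,\dots,f_n)\in F(\mathbb R^{r+1},n)$. For $i\neq i'$, the polynomial $f_i-f_{i'}$ has at most $r$ roots. So the numbers $f_1(t),\dots,f_n(t)$ are distinct for all but finitely many $t$. At each such time, give layer $l$ to the agent with the $l$-th smallest number. This defines a schedule in which every two agents change order at most $r$ times. Let $\mathcal P(f)$ be its multi-allocation.

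If the numbers $f_i(t)$ are distinct, then their order is unchanged under small changes of $f$. By dominated convergence, the map $f\mapsto\Phi(\mathcal P(f))$ is continuous. It is also $S_n$-equivariant. By Lemma \ref{lem:bz} it has a zero, which gives the required schedule.

\smallskip
\noindent\textbf{Case 2:} $n=ab$ with $1<a,b<n$. Let $(l,j)$ denote layer number $(l-1)b+j$. Form an $a$-layered cake whose $l$-th layer carries the sum of the densities of the consecutive layers $(l,1),\dots,(l,b)$. By induction, it has an exact schedule $\rho$ in which every two groups change order at most $r$ times. Put $\rho^j=\rho$ for every $j$, so that $V_k(\cake^g)=V_k(\cake)/a$. By induction, each merged cake $\cake^g$ has an exact schedule $\pi^g$ with the same order property.

Apply Lemma \ref{lem:compose}, and keep only the states of positive duration. Agents in different groups are ordered as their groups are in $\rho$. Agents in the same group $g$ are ordered as they are in $\pi^g$. So every two agents change order at most $r$ times.

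\smallskip
For the second statement, recall that one ordering can be turned into another by swaps of consecutive entries, with one swap for each pair on which the orderings disagree. Filling in these swaps turns our schedule into an exact $H$-schedule with at most $r\binom n2$ swaps. Theorem \ref{thm:anygraph} gives the matching lower bound.
\end{proof}

In the Cartesian product $H_1\square H_2$, two vertices are adjacent if they agree in one coordinate and are adjacent in the other. Our last theorem covers, for example, facilities arranged in a rectangular grid.

\begin{theorem}\label{thm:product}
If $H$ is a Cartesian product of paths and complete graphs, then $s(H,r)=r\tau(H)$.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:path}, the equality holds for each factor. It is enough to show that it passes from $H_1$ and $H_2$ to $H=H_1\square H_2$. Let their vertex sets be $[a]$ and $[b]$. Distances in $H$ are sums of distances in the factors, so
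\[
\tau(H)=b\,\tau(H_1)+a\,\tau(H_2).
\]
As in the previous proof, add up the densities of $(l,1),\dots,(l,b)$ to form an $a$-layered cake. Take an exact $H_1$-schedule $\rho$ of it with at most $r\tau(H_1)$ swaps, and put $\rho^j=\rho$ for every $j$. For each merged cake $\cake^g$, take an exact $H_2$-schedule $\pi^g$ with at most $r\tau(H_2)$ swaps.

Apply Lemma \ref{lem:compose}, performing the $b$ copies of each swap of $\rho$ one directly after another. These copies exchange $(l,j)$ and $(l',j)$, where $ll'$ is an edge of $H_1$. When a swap of $\pi^g$ is performed, all layers of group $g$ have the same first coordinate $l$. So this swap exchanges $(l,j)$ and $(l,j')$, where $jj'$ is an edge of $H_2$. We obtain an exact $H$-schedule with at most $br\tau(H_1)+ar\tau(H_2)=r\tau(H)$ swaps. Theorem \ref{thm:anygraph} gives the reverse inequality.
\end{proof}

\section{Discussion}\label{sec:discussion}
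We measured a division of a multi-layered cake by the number of times that two agents trade places. By this measure, exact division of $m\leq n$ layers is no more costly than exact division of one. In every case where we determined the cost exactly, a worst instance has all of its value on a single layer. Our proofs are topological and do not give protocols. We leave the following questions open.

\begin{itemize}
\item \textbf{Cuts when $m$ does not divide $n$:} Is $c(m,n,r)=r(n+m-2)$ for all $m\leq n$? This holds for $m=2$ and $n=3$. To see it, apply Theorem \ref{thm:path} with the idle layer in the middle, so that each of the at most $3r$ swaps makes at most one cut. We do not know the answer for $m=3$, $n=4$ and general $r$.

\item \textbf{Other graphs:} Is $s(H,r)=r\tau(H)$ for every connected graph $H$? The star with three leaves and the cycle of length five are not covered by Theorem \ref{thm:product}.

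\item \textbf{Swaps per agent:} In Theorem \ref{thm:main}, an agent takes part in fewer than $2r$ swaps on average. Is there always an exact schedule in which every agent takes part in $O(r)$ swaps?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{HIS}
Hadi Hosseini, Ayumi Igarashi, and Andrew Searns.
\newblock Fair division of time: Multi-layered cake cutting.
\newblock In {\em International Joint Conference on Artificial Intelligence}, pages 182--188, 2020. Theorem numbers refer to the full version, arXiv:2004.13397.

\bibitem{Sanpui}
Mohammad Azharuddin Sanpui.
\newblock Fair division of multi-layered cakes.
\newblock arXiv:2208.00726, 2022.

\bibitem{IM}
Ayumi Igarashi and Fr\'ed\'eric Meunier.
\newblock Envy-free division of multi-layered cakes.
\newblock In {\em International Conference on Web and Internet Economics}, pages 504--521, 2021. arXiv:2106.02262.

\bibitem{Alon}
Noga Alon.
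\newblock Splitting necklaces.
\newblock {\em Advances in Mathematics}, 63(3):247--253, 1987.

\bibitem{HR}
Charles R. Hobby and John R. Rice.
\newblock A moment problem in $L_1$ approximation.
\newblock {\em Proceedings of the American Mathematical Society}, 16:665--670, 1965.

\bibitem{Austin}
A. Keith Austin.
\newblock Sharing a cake.
\newblock {\em The Mathematical Gazette}, 66(437):212--215, 1982.

\bibitem{SW}
Walter Stromquist and Douglas R. Woodall.
\newblock Sets on which several measures agree.
\newblock {\em Journal of Mathematical Analysis and Applications}, 108(1):241--248, 1985.

\bibitem{JPZ}
Du\v{s}ko Joji\'c, Gaiane Panina, and Rade \v{Z}ivaljevi\'c.
\newblock Splitting necklaces, with constraints.
\newblock arXiv:1907.09740, 2019.

\bibitem{KRS}
Yasushi Kawase, Bodhayan Roy, and Mohammad Azharuddin Sanpui.
\newblock Exact cut complexity of equal-length proportional cake cutting.
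\newblock arXiv:2610.19733, 2026.

\bibitem{HW}
Richard Hepworth and Simon Willerton.
\newblock Categorifying the magnitude of a graph.
\newblock {\em Homology, Homotopy and Applications}, 19(2):31--60, 2017.

\bibitem{IvM}
Sergei O. Ivanov and Lev Mukoseev.
\newblock On diagonal digraphs, Koszul algebras and triangulations of homology spheres.
\newblock arXiv:2405.04748, 2024.

\bibitem{Priddy}
Stewart B. Priddy.
\newblock Koszul resolutions.
\newblock {\em Transactions of the American Mathematical Society}, 152:39--60, 1970.

\bibitem{Karasev}
Roman N. Karasev.
\newblock Equipartition of several measures.
\newblock arXiv:1011.4762, 2010.

\bibitem{Jucys}
A.-A. A. Jucys.
\newblock Symmetric polynomials and the center of the symmetric group ring.
\newblock {\em Reports on Mathematical Physics}, 5(1):107--112, 1974.

\bibitem{Dold}
Albrecht Dold.
\newblock Simple proofs of some Borsuk--Ulam results.
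\newblock {\em Contemporary Mathematics}, 19:65--69, 1983.

\bibitem{Volovikov}
A. Yu. Volovikov.
\newblock On a topological generalization of the Tverberg theorem.
\newblock {\em Mathematical Notes}, 59(3):324--326, 1996.

\bibitem{BZ}
Pavle V. M. Blagojevi\'c and G\"unter M. Ziegler.
\newblock Convex equipartitions via equivariant obstruction theory.
\newblock {\em Israel Journal of Mathematics}, 200:49--77, 2014. arXiv:1202.5504.

\end{thebibliography}
\end{document}
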